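\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amsfonts,amssymb,mathtools}
\let\proof\relax \let\endproof\relax
\usepackage{amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\real}[1]{\mathbb{R}^{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{\LARGE \bf
Invariant Zeros Decide When Feedback Inputs Can Be Estimated, with Applications to Learning-from-Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

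\begin{abstract}
We consider a known linear system controlled by an unknown Lipschitz feedback law, and ask when its inputs can be recovered with vanishing average error from one trajectory of noisy outputs.
The noise is bounded with arbitrary distribution, and the learner has a sample of the sensor noise.
We prove that recovery is possible if and only if the system has no invariant zero in the closed unit disc.
Zeros outside the disc are harmless and stable zeros are an obstruction, which reverses the classical condition for input filters.
When the condition holds, a convex program using $T$ outputs and $T$ noise samples has mean squared error $T^{-\min\{1/2,\,2/(d+2)\}}$ up to logarithms, where $d$ is the dimension of the controller's argument. This exponent is optimal.
When the condition fails, the worst-case error is at least of order $1/\log^2T$ even for i.i.d.\ noise of known distribution.
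We extend the estimator to pendulum-type systems and derive a guarantee for \emph{Learning-from-Observations}.
\end{abstract}

\section{INTRODUCTION}

An input estimator reconstructs the signal that drove a dynamical system from the outputs that were measured.
In \emph{Learning-from-Observations} (LfO) this signal comes from an expert, and the learner wants the expert's controller.
The usual approach estimates the inputs and then regresses the estimates on the observations \cite{torabi}.

Curi, Levy and Krause \cite{curi} studied this approach for a known, strongly observable linear system, a Lipschitz expert, and bounded noise that need not be Gaussian.
Their estimator AdaL-IE minimizes a bias--variance bound, and in their experiments it leads to better controllers than the unbiased minimum variance estimator (UMV-IE) of \cite{gillijns}.
They left open how additional data affects the input estimates and the learned controller.
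In particular, can the error be driven to zero, for which systems, and how fast?

The difficulty already appears for the integrator $x_{t+1}=x_t+u_t+\epsilon_t$, $y_t=x_t+\nu_t$, with expert $u_t=f(y_t)$.
The unbiased estimate of the input is
\[
y_{t+1}-y_t=u_t-\nu_t+\nu_{t+1}+\epsilon_t .
\]
The expert reacts to the same noise $\nu_t$ that corrupts this estimate.
Regression therefore targets $f(y)-\E[\nu_t\mid y_t=y]$, however much data there is.
The bias depends on the distribution of the hidden state.
Recovering that distribution is a deconvolution problem, whose rates can be logarithmic \cite{carroll}.

\textbf{Our Contributions:}
We answer the three questions for time-invariant systems.
If there is no invariant zero in the closed unit disc, a convex program removes the bias at a polynomial rate, uniformly over all bounded noise distributions (Theorem~\ref{thm:upper}).
This covers every strongly observable system.
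The program needs neither the Lipschitz constant nor the initial state, and we assume no mixing or excitation.
The key is an inequality for entire functions, which shows that the bias is well determined even when the state distribution is not.

Conversely, for \emph{every} system with a zero in the closed unit disc, the worst-case error does not vanish. Even full knowledge of the noise distributions does not give a polynomial rate (Theorem~\ref{thm:zeros}).
We also show that our exponent is optimal in every dimension (Theorem~\ref{thm:rate}), and that the sensor noise sample cannot be replaced by the noise covariances (Proposition~\ref{prop:cal}).
Finally, we treat trigonometric non-linearities and bound the deviation of the learned closed loop from the expert's (Corollaries~\ref{cor:nonlin} and~\ref{cor:lfo}).

\subsection{Related Work}
Recursive input and state estimators such as \cite{gillijns,yong} rely on strong detectability \cite{hautus}, which asks that all invariant zeros lie \emph{inside} the unit circle.
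The same condition characterizes convergence of the recent data-driven estimator in \cite{breukelman}.
These methods place no structure on the input, so under noise their error does not vanish.
Inverting non-minimum-phase systems with future outputs is classical \cite{devasia,marro}, and Lemma~\ref{lem:labels} is a form of that idea.
Zero dynamics are used to hide attacks in \cite{teixeira}, where the unstable zeros are the dangerous ones.
Our lower bounds use stable zero dynamics to hide a persistent input in the process noise.

Bias caused by feedback is well known in closed-loop identification \cite{forssell}.
In imitation learning with recorded actions, confounding has been treated with instrumental variables \cite{swamy} and proxy variables \cite{bo}.
Those guarantees involve ill-posedness or completeness conditions.
We observe no actions and need no such condition.

Regression with a noisy covariate generally inherits the rates of deconvolution \cite{fan}.
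For Gaussian noise, Tweedie's formula \cite{efron} gives $\E[\nu\mid y]$ without deconvolution, and fast rates follow \cite{jiang}.
Related identities for other noise distributions are developed in \cite{torres}.
The method closest to ours is that of \cite{vashistha}, which fits a latent distribution by matching its noisy version to independent data and then uses it to denoise.
Its denoising bounds pass through deconvolution and are logarithmic for supersmooth noise.
We use a similar fit, but our bound does not depend on the smoothness of the noise.
Minimizing a regularity measure under constraints on the residuals is the principle of the Dantzig selector \cite{candes}.

\section{BACKGROUND AND PROBLEM STATEMENT}

\subsection{Mathematical Notation}
We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_\infty$ for the maximum norm, $B^\dagger$ for the pseudo-inverse, and $\TV$ for total variation distance.
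We set $e_\xi(z)=e^{i\xi^\top z}$, and $\chi_\mu(\xi)=\int e_\xi\,d\mu$ for a measure $\mu$.
Constants hidden by $\lesssim$, $\gtrsim$ and $O(\cdot)$ depend only on the system and on the dimension $d$ defined below.

\subsection{Input Estimation in Closed Loop}
For $t=1,\dots,T$, the state $x_t\in\real{n_x}$, input $u_t\in\real{n_u}$ and output $y_t\in\real{n_y}$ satisfy
\begin{equation}
\left\{\begin{aligned}
x_{t+1}&=Ax_t+Bu_t+\epsilon_t\\
y_t&=Cx_t+\nu_t .
\end{aligned}\right.\label{eq:sys}
\end{equation}

\begin{definition}[Invariant Zero]
A number $\lambda\in\mathbb C$ is an \emph{invariant zero} if
\[
\Pi(\lambda)=\begin{pmatrix}\lambda I-A&-B\\ C&0\end{pmatrix}
\]
does not have full column rank.
\end{definition}

\begin{assumption}[System Knowledge]\label{as:sys}
The matrices are known, $(A,C)$ is observable, $(A,B)$ is stabilizable, and $B$ has full column rank.
\end{assumption}
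\begin{remark}
Strong observability, assumed in \cite{curi}, means that there are no invariant zeros at all \cite{hautus}.
\end{remark}

\begin{assumption}[Input Functions]\label{as:input}
The input is $u_t=f(z_t)$ with $z_t=(c_t,y_t)\in\real d$.
The \emph{context} $c_t$ is a known function of $(t,y_1,\dots,y_{t-1})$ and may be empty.
The function $f$ is $L$-Lipschitz, and both $f$ and $L\ge1$ are unknown.
Almost surely, $\|x_t\|,\|u_t\|,\|z_t\|\le1$.
\end{assumption}
\begin{remark}
The context can hold the time $t/T$, a reference signal, past outputs, or the state of a known filter.
Any common bound on the signals can be rescaled to $1$ without changing $L$.
\end{remark}

Let $\cF_t$ be generated by $x_1$ and $\{\nu_\tau,\epsilon_\tau\}_{\tau<t}$, and let $\cG_t$ be generated by $\cF_t$ and $\nu_t$.

\begin{assumption}[System Noise]\label{as:noise}
The sensor noise $\nu_t$ is independent of $\cF_t$ and has a fixed, unknown, zero-mean distribution $\rho$.
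The process noise satisfies $\E[\epsilon_t\mid\cG_t]=0$.
Both have norm at most $1$.
\end{assumption}

\begin{assumption}[Calibration]\label{as:cal}
The learner has $m$ i.i.d.\ samples from $\rho$, independent of the demonstration.
\end{assumption}
\begin{remark}
Such samples are obtained by pointing the sensor at a known state. They do not involve the expert.
\end{remark}

An estimator maps $y_1,\dots,y_T$ and the calibration sample to $\hat u_1,\dots,\hat u_T$. Its error is
\[
\Err=\frac1T\sum_{t=1}^T\|\hat u_t-u_t\|^2 .
\]
We put $N=\min\{T,m\}\ge2$, $\bar d=\max\{d,2\}$, and
\[
r_N=\big(L^{\bar d}/N\big)^{2/(\bar d+2)} .
\]

\section{CALIBRATED INPUT ESTIMATOR}

\subsection{Estimator Architecture}
We first build labels that use only present and future outputs.

\begin{lemma}\label{lem:labels}
Suppose there is no invariant zero with $|\lambda|\le1$.
Then there are real matrices $M_j,W_j$, decaying exponentially in $j\ge0$, such that $\tilde u_t=\sum_{j=0}^{T-t}M_jy_{t+j}$ satisfies
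\begin{equation}
\begin{aligned}
\tilde u_t={}&u_t+M_0\nu_t+\sum_{j=1}^{T-t}M_j\nu_{t+j}\\
&-\sum_{j=0}^{T-t}W_j\epsilon_{t+j}+W_{T-t}x_{T+1}.
\end{aligned}\label{eq:labels}
\end{equation}
\end{lemma}
\begin{proof}
Write the Smith form $\Pi=U\binom{\Lambda}{0}V$, with $U,V$ real and unimodular and $\Lambda$ square and diagonal.
By hypothesis $\det\Lambda$ has no root in the closed unit disc.
So $V^{-1}(\Lambda^{-1}\ \ 0)U^{-1}$ is a left inverse of $\Pi$ that is analytic on a larger disc.
Let $\sum_j\lambda^j(W_j\ \ M_j)$ be its last $n_u$ rows, and put $W_{-1}=0$.
Comparing coefficients gives $M_jC=W_jA-W_{j-1}$, $W_0B=-I$, and $W_jB=0$ for $j\ge1$. Hence
\[
M_jCx_{t+j}=W_j(x_{t+j+1}-Bu_{t+j}-\epsilon_{t+j})-W_{j-1}x_{t+j},
\]
and the sum over $j$ telescopes to \eqref{eq:labels}.
\end{proof}

Both sums in \eqref{eq:labels} have mean zero given $\cG_t$, and the last term matters only for $t$ near $T$.
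It remains to remove $M_0\nu_t$.

Let $s_t=(c_t,Cx_t)$, so that $z_t=s_t+(0,\nu_t)$ and $\|s_t\|\le2$.
Abbreviate $e_\xi((0,\nu))$ by $e_\xi(\nu)$ and define, for $\nu\sim\rho$ and $\xi\in\real d$,
\[
\phi(\xi)=\E\,e_\xi(\nu),\qquad \psi(\xi)=\E\,[\nu\,e_\xi(\nu)] .
\]
Let $\phi_m,\psi_m$ be the corresponding averages over the calibration sample.
For candidate inputs $g=(g_t)$ and a candidate distribution $\mu$ of the hidden points $s_t$, define the residuals
\begin{align*}
R_1(\mu;\xi)&=\frac1T\sum_te_\xi(z_t)-\chi_\mu(\xi)\phi_m(\xi),\\
R_2(g,\mu;\xi)&=\frac1T\sum_t(\tilde u_t-g_t)e_\xi(z_t)-\chi_\mu(\xi)M_0\psi_m(\xi).
\end{align*}
A small $R_1$ says that $\mu$ explains the observations.
A small $R_2$ says that $g$ explains the labels once the bias implied by $\mu$ is removed.

The residual $R_1$ does not determine $\mu$, because $\phi$ may be tiny or zero.
However, the bias involves only $\chi_\mu\psi$, and $i\psi$ is a gradient of $\phi$.
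The next lemma shows that a small product stays small when one factor is differentiated or shifted.
Its proof combines Blaschke factorization with Harnack's inequality, as in the classical minimum modulus estimates \cite{levin}.

\begin{lemma}\label{lem:product}
Let $F,G$ be entire functions with $|F(\zeta)|,|G(\zeta)|\le e^{\sigma|\im\zeta|}$.
Let $0<\delta<1$, and suppose $|FG|\le\delta$ on the real interval $[-1/\delta,1/\delta]$.
Then for all $R>0$ and $|\zeta|\le R/2$,
\begin{equation}
|F(\zeta)G(0)|\le(1+R)\,e^{4\sigma R}\,\delta^{1-4|\zeta|/R}.\label{eq:shift}
\end{equation}
Moreover,
\begin{equation}
|F'(0)G(0)|\le4e^{4\sigma+2}\,\delta\log(e/\delta).\label{eq:deriv}
\end{equation}
\end{lemma}
\begin{proof}
The function $F(\zeta)G(\zeta)e^{2i\sigma\zeta}/(\zeta+i)$ is analytic on the closed upper half-plane and tends to zero at infinity there. Its modulus is at most $\delta$ on the whole real line.
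The maximum principle, and the same argument in the lower half-plane, give
\[
|FG|\le(1+R)e^{2\sigma R}\delta\quad\text{on }|\zeta|\le R .
\]

If $|G(0)|\le\delta$, then \eqref{eq:shift} is immediate.
Otherwise, divide $G$ by the finite Blaschke product of its zeros in the disc $|\zeta|<R$, and call the quotient $G_1$.
It has no zero in the open disc, $|G_1|=|G|$ on the boundary, and $|G_1(0)|\ge|G(0)|>\delta$.
By the maximum principle, on this disc
\begin{equation}
|G_1|\le e^{\sigma R},\qquad|FG_1|\le(1+R)e^{2\sigma R}\delta .\label{eq:G1}
\end{equation}
Harnack's inequality for the non-negative harmonic function $\sigma R-\log|G_1|$ gives, for $|\zeta|\le R/2$,
\begin{align*}
\log\frac{|G_1(0)|}{|G_1(\zeta)|}&\le\frac{2|\zeta|}{R-|\zeta|}\Big(\sigma R+\log\frac1\delta\Big)\\
&\le2\sigma R+\frac{4|\zeta|}R\log\frac1\delta .
\end{align*}
Together with \eqref{eq:G1} this proves \eqref{eq:shift}.
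For \eqref{eq:deriv}, take $R=1$ and apply Cauchy's estimate on the circle of radius $1/(2\log(e/\delta))$.
\end{proof}

\subsection{Optimization Algorithm}
Consider the grids
\[
\Xi=N^{-1}\mathbb Z^d\cap[-3N,3N]^d,\quad \mathcal S=N^{-2}\mathbb Z^d\cap[-2,2]^d .
\]
Let $\delta_N=\kappa_0\sqrt{\log N/N}$, where $\kappa_0$ depends only on the system and $d$ and is fixed in the proof below.
Over $\ell\ge0$, vectors $g_t\in[-1,1]^{n_u}$, and probability distributions $\mu$ on $\mathcal S$, we solve
\begin{equation}
\begin{aligned}
\min\ \ell\quad\text{s.t.}\quad&\|g_t-g_\tau\|_\infty\le\ell\|z_t-z_\tau\|&&\forall t,\tau,\\
&|R_1(\mu;\xi)|\le\delta_N&&\forall\xi\in\Xi,\\
&\|R_2(g,\mu;\xi)\|_\infty\le\delta_N&&\forall\xi\in\Xi.
\end{aligned}\label{eq:prog}
\end{equation}
The residuals are affine in $(g,\mu)$. Thus \eqref{eq:prog} is a second-order cone program, of size polynomial in $T$ for fixed $d$.
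From a solution $(\hat\ell,\hat g,\hat\mu)$ we define a controller coordinatewise by
\[
\hat f(z)[j]=\min\Big\{1,\ \min_t\big(\hat g_t[j]+\hat\ell\,\|z-z_t\|\big)\Big\},
\]
and we output $\hat u_t=\hat f(z_t)=\hat g_t$.
If the program is infeasible, we take $\hat f=0$.

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{as:sys}--\ref{as:cal}, if there is no invariant zero with $|\lambda|\le1$, then
\[
\E\,\Err\lesssim r_N\log^2N .
\]
\end{theorem}
\begin{proof}
Since $\Err\lesssim1$, we may assume that $N$ is large and $L^2\le N$.
Clipping the coordinates of $f$ to $[-1,1]$ does not change the demonstration, so we do that.

\emph{Step 1: the true inputs are feasible.}
Let $\mu^*$ be the empirical distribution of $s_1,\dots,s_T$. For fixed $\xi$,
\[
R_1(\mu^*;\xi)=\frac1T\sum_te_\xi(s_t)\big(e_\xi(\nu_t)-\phi\big)+\chi_{\mu^*}(\phi-\phi_m).
\]
By \eqref{eq:labels},
\begin{align*}
R_2(u,\mu^*;\xi)={}&\frac1T\sum_te_\xi(s_t)M_0\big(\nu_te_\xi(\nu_t)-\psi\big)\\
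&+\frac1T\sum_\tau\Big(\sum_{t<\tau}e_\xi(z_t)M_{\tau-t}\Big)\nu_\tau\\
&-\frac1T\sum_\tau\Big(\sum_{t\le\tau}e_\xi(z_t)W_{\tau-t}\Big)\epsilon_\tau\\
&+\chi_{\mu^*}M_0(\psi-\psi_m)+O(1/T).
\end{align*}
The point $s_t$ is $\cF_t$-measurable. The coefficients of $\nu_\tau$ and $\epsilon_\tau$ are $\cF_\tau$- and $\cG_\tau$-measurable, respectively.
So each of the four sums is a martingale with $O(1)$ increments.

Apply the Azuma--Hoeffding inequality and a union bound over $|\Xi|\le(7N^2)^d$ frequencies.
With probability at least $1-1/N$, the four averages, $\phi-\phi_m$ and $\psi-\psi_m$ are all $O(\sqrt{\log N/N})$ on $\Xi$.
We work on this event, as its complement contributes $O(1/N)$ to $\E\,\Err$.

Round the atoms of $\mu^*$ to $\mathcal S$ to obtain $\mu^\circ$. This changes $\chi_{\mu^*}$ by $O(1/N)$ on $\Xi$.
Hence $(L,u,\mu^\circ)$ is feasible for a large enough $\kappa_0$. In particular $\hat\ell\le L$.

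\emph{Step 2: the error has small Fourier moments.}
Put $h=f-\hat f$, $\chi=(\chi_{\hat\mu}-\chi_{\mu^\circ})/2$, and
\[
Q(\xi)=\frac1T\sum_th(z_t)e_\xi(z_t).
\]
Subtract the constraints at the two feasible points, and replace $\phi_m,\psi_m$ by $\phi,\psi$. This gives
\begin{equation}
|\chi\phi|\le\delta,\qquad\|Q-2\chi M_0\psi\|\le\delta,\label{eq:two}
\end{equation}
where $\delta$ is a constant multiple of $\delta_N$.
All functions here are $O(1)$-Lipschitz in $\xi$. After enlarging the constant, \eqref{eq:two} therefore holds on the whole cube $[-3N,3N]^d$.
For large $N$ we have $1/N\le\delta<1$.

Fix $\xi$ with $\|\xi\|_\infty\le2N$, and let $\omega\in\real d$ be the unit vector of the $j$-th output coordinate.
The functions
\[
F(\zeta)=\phi(\xi+\zeta\omega),\qquad G(\zeta)=\chi(\xi+\zeta\omega)
\]
satisfy the hypotheses of Lemma~\ref{lem:product} with $\sigma=2\sqrt d$, and $F'(0)=i\psi(\xi)[j]$.
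By \eqref{eq:deriv} and \eqref{eq:two},
\begin{equation}
\|Q(\xi)\|\lesssim\frac{\log^{3/2}N}{\sqrt N}\qquad\text{for }\|\xi\|_\infty\le2N.\label{eq:Q}
\end{equation}

\emph{Step 3: from moments to squared error.}
Consider one coordinate of $h$, still denoted $h$. It is $2L$-Lipschitz and bounded by $2$.
Extend it from $[-1,1]^d$ by reflections to a function with the same bounds and period $4$ in each variable.
By Parseval's identity, its Fourier coefficients satisfy $\sum_k\|k\|^2|h_k|^2\lesssim L^2$.

Let $J\le N$ be a positive integer.
Convolution with a product of Jackson kernels \cite{devore} gives
\[
p=\sum_{\|k\|_\infty\le J}p_ke_{\pi k/2},\quad|p_k|\le|h_k|,\quad\|h-p\|_\infty\lesssim\frac LJ .
\]
By the Cauchy--Schwarz inequality,
\[
\sum_k|p_k|\lesssim1+L\Big(\sum_{0<\|k\|_\infty\le J}\|k\|^{-2}\Big)^{1/2}\lesssim LJ^{\bar d/2-1}\sqrt{\log N}.
\]
Let $\|h\|_T^2=T^{-1}\sum_th(z_t)^2$.
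Writing $h^2=h(h-p)+hp$ and using \eqref{eq:Q},
\[
\|h\|_T^2\lesssim\|h\|_T\frac LJ+LJ^{\bar d/2-1}\frac{\log^2N}{\sqrt N}.
\]
Solving this quadratic inequality replaces the first term by $L^2/J^2$.
The choice $J=\lceil(L^2N)^{1/(\bar d+2)}\rceil\le N$ gives $\|h\|_T^2\lesssim r_N\log^2N$.
Summing over the coordinates finishes the proof.
\end{proof}

\subsection{Extension to Non-Linear Systems}
Inequality \eqref{eq:shift} also handles systems such as the pendulum. Consider
\[
x_{t+1}=Ax_t+b(x_t)+Bu_t+\epsilon_t,\qquad y_t=x_t+\nu_t,
\]
where $A$, $B$ and $b$ are known, $B$ has full column rank, and $b(x)=\sum_kb_ke^{i\omega_k^\top x}$ is a finite real trigonometric sum.
Use the labels $\tilde u_t=B^\dagger(y_{t+1}-Ay_t)$ for $t<T$ and $\tilde u_T=0$, and set $M_0=-B^\dagger A$.
From $R_2$ subtract the further term
\[
\phi_m(\xi)\,B^\dagger\sum_kb_k\,\chi_\mu\big(\xi+(0,\omega_k)\big).
\]
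The program remains convex.

\begin{corollary}\label{cor:nonlin}
Under Assumptions~\ref{as:input}--\ref{as:cal}, this estimator satisfies $\E\,\Err\le r_N\,e^{O(\sqrt{\log N})}$.
\end{corollary}
\begin{proof}
For $t<T$ we have $\tilde u_t=u_t+M_0\nu_t+B^\dagger(b(x_t)+\epsilon_t+\nu_{t+1})$.
Step 1 goes through with one more martingale, $\sum_tB^\dagger b(x_t)e_\xi(s_t)(e_\xi(\nu_t)-\phi)$.

In Step 2 we must also bound $\chi(\xi+(0,\omega_k))\phi(\xi)$.
For $\omega_k=0$ use \eqref{eq:two}.
Otherwise, let $F$ and $G$ be the restrictions of $\chi$ and $\phi$ to the line through $\xi$ in the direction $(0,\omega_k)/\|\omega_k\|$.
Then \eqref{eq:shift} with $\zeta=\|\omega_k\|$ and $R=2\|\omega_k\|+\sqrt{\log N}$ gives the bound $\delta e^{O(\sqrt{\log N})}$.
Step 3 is unchanged apart from this factor.
\end{proof}

\section{LOWER BOUNDS}

An \emph{instance} consists of a controller, noise, and an initial state satisfying Assumptions~\ref{as:input} and~\ref{as:noise}.
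All instances below have $\E x_1=0$, so the learner has the unbiased initial estimate assumed in \cite{curi}.

We use Le Cam's method \cite{tsybakov}.
Suppose two instances have the same context rule, controllers $f_0,f_1$, and data distributions $P_0,P_1$.
Put $D=T^{-1}\sum_t\|f_0(z_t)-f_1(z_t)\|^2$.
On any given data the two errors add up to at least $D/2$. Hence every estimator satisfies
\begin{equation}
\begin{aligned}
\E_0\Err+\E_1\Err&\ge\tfrac12\textstyle\int D\,d(P_0\wedge P_1)\\
&\ge\tfrac12\big(\E_0D-\|D\|_\infty\TV(P_0,P_1)\big).
\end{aligned}\label{eq:lecam}
\end{equation}

\subsection{Zeros in the Unit Disc}

\begin{theorem}\label{thm:zeros}
Let Assumption~\ref{as:sys} hold, and suppose there is an invariant zero with $|\lambda|\le1$.
In each case below and for all large $T$, there are two instances, with $\nu_t=0$, $L=O(1)$ and a common context rule of dimension at most $n_x+n_u$, such that every estimator obeys the stated bound on one of them.
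\begin{itemize}
\item[(a)] The process noise is i.i.d., and $\E\,\Err\gtrsim1$.
\item[(b)] The process noise is i.i.d.\ with the same distribution in both instances, and $\E\,\Err\gtrsim1/\log^2T$.
\item[(c)] If $A$ is Schur stable: the context is empty, and $\E\,\Err\gtrsim1$.
\end{itemize}
\end{theorem}

Together, Theorems~\ref{thm:upper} and~\ref{thm:zeros} give the characterization.
The worst-case error can be made to vanish for all $d$ and $L$ exactly when there is no zero in the closed unit disc.
This remains true if the process noise is required to be i.i.d.

\begin{proof}
Take $(v,w)\neq0$ with $\lambda v=Av+Bw$ and $Cv=0$.
Observability gives $w\ne0$, and the rank of $B$ gives $v\ne0$.
The real sequences $v_j=\re(\lambda^jv)$ and $w_j=\re(\lambda^jw)$ satisfy
\[
v_{j+1}=Av_j+Bw_j,\qquad Cv_j=0 .
\]
After multiplying $(v,w)$ by a phase, $v_0\ne0$ and $w_0\ne0$.
Let $k\ge1$ be the least integer with $CA^kv_0\ne0$.
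Put $p=A^kv_0$, and choose $q$ with $q^\top Cp=1$.
Choose $K$ such that $A_K=A+BK$ is Schur stable.

In all our instances the outputs have the form
\begin{equation}
y_t=C\bar x_t,\quad\bar x_t=A_K\bar x_{t-1}+\gamma\eta_tp,\quad\bar x_0=0,\label{eq:bar}
\end{equation}
with scalars $\eta_t$ and a scale $\gamma>0$.
Then $\gamma\eta_t=q^\top(y_t-CA_K\bar x_{t-1})$, so observing $y_1,\dots,y_t$ is the same as observing $\eta_1,\dots,\eta_t$.
Moreover, $\bar x_t$ and $\gamma\eta_t$ are linear in $(\bar x_{t-1},y_t)$, with coefficients that do not depend on $\gamma$.
The two instances are indexed by $\theta\in\{0,1\}$.

\emph{Inputs that imitate noise.}
For (a) and (b), let $(a_t,b_t)$ be i.i.d.\ zero-mean pairs of scalars, and let $\beta_t$ be scalars chosen by the expert. All of these are zero for $t\le0$. Set $x_1=\epsilon_0$ and
\[
\epsilon_{t-1}=\gamma(a_tp+b_tv_0),\qquad u_t=K\bar x_t-\gamma\sum_{j\ge0}w_j\beta_{t-j}.
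\]
Induction on $t$ shows that
\[
x_t=\bar x_t+\gamma\sum_{j=0}^{k-1}A^jv_0(b_{t-j}+\beta_{t-j})-\gamma\sum_{j\ge0}v_j\beta_{t-j},
\]
where $\bar x_t$ follows \eqref{eq:bar} with
\begin{equation}
\eta_t=a_t+b_{t-k}+\beta_{t-k}.\label{eq:eta}
\end{equation}
Since $C$ annihilates both sums, $y_t=C\bar x_t$ as required.

\emph{Parts (a) and (b) for $|\lambda|=1$.}
Take $a_t=0$ and $b_t$ uniform on $\{\pm1\}$. Let $\beta_1=2\theta$ and $\beta_t=0$ otherwise.
The context is $(\bar x_{t-1},\gamma w_{t-1})$, and $\gamma$ is a small constant.
Only the distribution of $\eta_{k+1}$ depends on $\theta$, and $\TV(P_0,P_1)=1/2$.
Also $D=4\gamma^2T^{-1}\sum_{j<T}\|w_j\|^2$ is deterministic.
The average of $\|w_j\|^2$ equals $\|w_0\|^2$ if $\lambda=\pm1$, and tends to $\|w\|^2/2$ otherwise.
So \eqref{eq:lecam} gives a constant lower bound with a common noise distribution.

\emph{Part (a) for $|\lambda|<1$.}
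Take $a_t$ uniform on $\{\pm1\}$, $b_t=-\theta a_t$, and $\beta_t=\theta\eta_t$.
The context is $(\bar x_{t-1},\gamma\sum_{j=1}^{t-1}w_j\eta_{t-j})$, and $\gamma$ is a small constant.
By \eqref{eq:eta} and induction, $\eta_t=a_t$ in both instances.
Thus $P_0=P_1$, while $\E_0D\ge\gamma^2\|w_0\|^2$.

\emph{Part (b) for $|\lambda|<1$.}
Here the expert flips the parity of the observations, which reverses what they reveal about the hidden noise.
Let $n=\lceil\log_2T\rceil$ and
\[
a\sim\mathrm{Bin}(2n,\tfrac12)-n,\qquad S\sim\mathrm{Bin}(2n+1,\tfrac12)-n .
\]
Let $S^e$ and $S^o$ be distributed as $S$ conditioned to be even and odd, a standard moment-matching pair.
Since $1-S$ is distributed as $S$, the variable $1-S^e$ is distributed as $S^o$.
With independent copies $a_t$ and $S^e_t$, set
\[
b_t=(-1)^{a_t}S_t^e,\qquad\sigma_t=\cos(\pi\eta_t),\qquad\beta_t=\theta\sigma_t .
\]
The noise is i.i.d., has mean zero, and does not depend on $\theta$.

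The context is $(\bar x_{t-1},\gamma\sum_{j=1}^{t-1}w_j\sigma_{t-j})$.
As $\gamma\sigma_t$ is a $\pi$-Lipschitz function of $\gamma\eta_t$, we have $L=O(1)$ for every $\gamma$.
All signals are $O(\gamma n)$, so we may take $\gamma$ to be a small constant times $1/n$.

Each $b_t$ is even. If $\theta=0$, then $\sigma_t=(-1)^{a_t}$ and
\[
\eta_{t+k}=a_{t+k}+\sigma_tS^e_t .
\]
If $\theta=1$ and $t>k$, then $\beta_{t-k}$ is odd. Hence $\sigma_t=-(-1)^{a_t}$ and
\[
\eta_{t+k}=a_{t+k}+\sigma_t(1-S_t^e).
\]
If $\theta=1$ and $t\le k$, then $\eta_{t+k}=a_{t+k}+\sigma_tS_t^e+\sigma_t$.
In every case $(a_{t+k},S^e_t)$ is independent of $\eta_1,\dots,\eta_{t+k-1}$. The first $k$ observations do not depend on $\theta$.

Since $a$ is symmetric, for $t>k$ the two conditional distributions of $\eta_{t+k}$ are at distance $\TV(a+S^e,a+S^o)$.
The difference of their generating functions is
\[
\E\zeta^a\cdot2\,\E(-\zeta)^S=\pm\,16^{-n}\zeta^{-2n}(1-\zeta)(1-\zeta^2)^{2n}.
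\]
Its coefficients have absolute sum $2\cdot4^{-n}$, so the distance is $4^{-n}$.
For $t\le k$ the distance is at most $\TV(a,a+1)=\binom{2n}n4^{-n}\le n^{-1/2}$.
Coupling step by step gives
\[
\TV(P_0,P_1)\le kn^{-1/2}+T4^{-n}\longrightarrow0 .
\]
Finally, $D=\gamma^2T^{-1}\sum_t\|\sum_{j<t}w_j\sigma_{t-j}\|^2\lesssim\gamma^2$.
Under $P_0$ the $\sigma_t$ are independent uniform signs, so $\E_0D\ge\gamma^2\|w_0\|^2$.
By \eqref{eq:lecam}, the error is $\gtrsim\gamma^2\gtrsim1/\log^2T$.

\emph{Part (c).}
Take $K=0$ and a small constant $\gamma$.
Let $\omega_1$ be uniform on the unit circle, and let $\omega_{t+1}=\zeta_t\omega_t$, where the $\zeta_t$ are independent points of the unit circle with mean $\lambda$.
Given $\omega_t$ and the past, the equation
\[
q^\top CA\bar x_{t-1}/\gamma+\eta_t\equiv\arg\omega_t\pmod{2\pi}
\]
has one solution in $[-2\pi,0)$ and one in $[0,2\pi)$.
Draw $\eta_t$ from these two so that its conditional mean is zero.
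Then \eqref{eq:bar} gives $\omega_t=\exp(iq^\top y_t/\gamma)$. Define
\begin{gather*}
x_t=\bar x_t+\theta\gamma\re(\omega_tv),\qquad u_t=\theta\gamma\re(\omega_tw),\\
\epsilon_t=\gamma\eta_{t+1}p+\theta\gamma\re\big((\omega_{t+1}-\lambda\omega_t)v\big).
\end{gather*}
These satisfy \eqref{eq:sys} and Assumption~\ref{as:noise}, and $u_t$ is an $O(1)$-Lipschitz function of $y_t$ alone.
The outputs do not depend on $\theta$, while $\E_0D=\gamma^2\|w\|^2/2$. Apply \eqref{eq:lecam}.
\end{proof}

\subsection{Optimality of the Rate}

\begin{theorem}\label{thm:rate}
Let $A=B=C=I_d$, let the context be empty, and let $L=2$.
Even if $\rho$ is known, for large $T$ every estimator has $\E\,\Err\gtrsim T^{-2/(\bar d+2)}$ on some instance.
\end{theorem}

For $d\ge2$ this is the rate of ordinary Lipschitz regression, and the proof is the standard one.
For $d=1$ it is slower than the regression rate $T^{-2/3}$.

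\begin{proof}
\emph{Case $d\ge2$.}
Let $\nu_t=0$. Let $x_1$ and the $\epsilon_t$ be i.i.d.\ with density $\varphi^2$, where $\varphi\ge0$ is smooth, radial, supported in $\|y\|\le1/4$, and positive on $\|y\|\le1/8$.
Put $\alpha=cT^{-1/(d+2)}$ with a small constant $c$.
Pack $\gtrsim\alpha^{-d}$ disjoint balls $\mathcal B_j$, with radius $\alpha$ and centers $y^j$, into $\|y\|\le1/16$.
For $\theta_j\in\{0,1\}$ and a fixed unit vector $v$, set
\[
h_\theta(y)=v\sum_j\theta_j(\alpha-\|y-y^j\|)_+,\quad f_\theta(y)=h_\theta(y)-y .
\]
Then $y_{t+1}=h_\theta(y_t)+\epsilon_t$.

Suppose $\theta$ and $\theta'$ differ only in coordinate $j$.
The Hellinger affinity of the two trajectories is obtained by iterating the kernel $\varphi(y'-h_\theta(y))\varphi(y'-h_{\theta'}(y))$.
This kernel is bounded, and its mass in $y'$ lies between $1-O(\alpha^2)\mathbf 1\{y\in\mathcal B_j\}$ and $1$.
Every iterate therefore has a bounded density, and each step loses mass $O(\alpha^{d+2})$.
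For small $c$, the total variation distance is at most $1/2$.

Each $y_t$ falls within $\alpha/2$ of $y^j$ with conditional probability $\gtrsim\alpha^d$, and $T\alpha^d\to\infty$.
So $D\gtrsim\alpha^{d+2}$ with probability at least $3/4$.
Apply the first line of \eqref{eq:lecam} to the part of the error from times with $y_t\in\mathcal B_j$.
Averaging over $\theta$ and summing over $j$, as in Assouad's lemma \cite{tsybakov}, gives the bound $\gtrsim\alpha^2$.

\emph{Case $d=1$.}
We describe all signals multiplied by $4$.
Let $\nu_t$ be uniform on $\{\pm1\}$, let $\alpha=c/\sqrt T\le1/8$, and for $\theta=\pm1$ set
\[
f_\theta(y)=-y-\theta(1-|y|/2)_+ .
\]
Write $x_t^+=x_t+u_t$ and $x_0^+=0$.
Given the past, let $x_{t+1}=\theta$ with probability $\alpha$, and let $x_{t+1}=\pm3$ with probability
\begin{equation}
\frac{1-\alpha}2\pm\frac{x_t^+-\theta\alpha}6 .\label{eq:prob}
\end{equation}
Then $y_t\in\{0,\pm2,\pm4\}$. We have $x_t^+=0$ if $y_t=0$, and $x_t^+=-\nu_t$ otherwise.
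So the probabilities \eqref{eq:prob} are at least $1/4$. The conditional mean of $x_{t+1}$ is $x_t^+$, as Assumption~\ref{as:noise} requires.

Given $y_1,\dots,y_t$, the conditional mean of $x_t^+$ is $0$ if $y_t=0$, and $\mp1$ if $y_t=\pm4$.
If $y_t=\pm2$ it is $\pm1+O(\alpha)$, because then $x_t=\pm3$ with conditional probability at least $1-4\alpha$.
Since \eqref{eq:prob} is affine in $x_t^+$, the two predictive distributions of $y_{t+1}$ differ by $O(\alpha)$ at the four non-zero values, each of which has mass at least $1/8$.
Both give mass exactly $\alpha/2$ to zero.

The Kullback--Leibler divergence of the trajectories is thus $O(T\alpha^2)$, and $\TV\le1/2$ for small $c$.
The controllers differ by $2$ at $y=0$, and the number of visits to zero is $\mathrm{Bin}(T,\alpha/2)$.
Hence $D\gtrsim\alpha$ with probability at least $3/4$, and \eqref{eq:lecam} applies.
\end{proof}

\subsection{The Role of Calibration}

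\begin{proposition}\label{prop:cal}
For $A=B=C=1$ and empty context, there are two instances with $L=5$ and i.i.d.\ noise, in which all noise variances are equal, such that every estimator using only the outputs has $\E\,\Err\ge1/18$ on one of them, for every $T$.
\end{proposition}
\begin{proof}
We describe all signals multiplied by $3$.
Let $a_t$ be uniform on $\{\pm1\}$. Independently, let $b_t=2$ with probability $1/5$ and $b_t=-1/2$ otherwise.
Both have mean $0$ and variance $1$.
The four values of $a+b$ are distinct, and there are $5$-Lipschitz functions with $f_0(a+b)=-a$ and $f_1(a+b)=-b$.

Take $x_1=\epsilon_0$. Let $(\epsilon_{t-1},\nu_t)=(a_t,b_t)$ under $f_0$, and $(\epsilon_{t-1},\nu_t)=(b_t,a_t)$ under $f_1$.
In both instances $u_t=-x_t$ and $y_t=a_t+b_t$.
After rescaling, $\E_0D=2/9$. Apply \eqref{eq:lecam}.
\end{proof}

In particular, no method that uses only noise bounds and covariances has vanishing worst-case error.
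This includes UMV-IE and AdaL-IE, with or without a subsequent regression.

\section{LEARNING-FROM-OBSERVATIONS}

We now run the learned controller in closed loop.
Let $P_\tau^g$ be the distribution of the states and outputs over the next $H$ steps when a controller $g$ takes over from the expert at time $\tau$, starting from the history $\cF_\tau$ and using fresh noise.

\begin{corollary}\label{cor:lfo}
In the setting of Theorem~\ref{thm:upper}, suppose that each $\epsilon_t$ is independent of $\cG_t$ and satisfies $\TV(\epsilon_t,\epsilon_t+Bu)\le\kappa\|u\|$ for all $u$.
Let $1\le H\le T/2$, and draw $\tau$ uniformly from $\{1,\dots,T-H+1\}$. Then
\[
\E\,\TV\big(P_\tau^f,P_\tau^{\hat f}\big)\lesssim\kappa H\sqrt{r_{N/H}}\,\log N .
\]
\end{corollary}

Uniform noise on a box satisfies the hypothesis.
On average over $\tau$, the learner thus completes any $H$-step task with nearly the expert's probability.

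\begin{proof}
For a fixed function $g$, let $Y_\tau(g)=H^{-1}\sum_{j=0}^{H-1}g(z_{\tau+j})^2$. Let $V_\tau(g)$ be its expectation under $P_\tau^f$, that is, given $\cF_\tau$.
Couple the two closed loops until their states first differ.
With $h=f-\hat f$, this gives
\begin{equation}
\TV\big(P_\tau^f,P_\tau^{\hat f}\big)\le\kappa H\sqrt{V_\tau(\|h\|)}.\label{eq:couple}
\end{equation}

On the event of Step 1, $\|h\|/(2\sqrt{n_u})$ is an $L$-Lipschitz function from $[-1,1]^d$ to $[0,1]$.
For $\alpha\le1$, this class has a uniform $\alpha$-net $\mathcal N$ with $\log|\mathcal N|\lesssim(L/\alpha)^d$ \cite{kolmogorov}.
Fix $g\in\mathcal N$. Since $e^{-y}\le1-y/2$ on $[0,1]$,
\[
\E\big[e^{V_\tau(g)/2-Y_\tau(g)}\mid\cF_\tau\big]\le1 .
\]
The variable $Y_\tau(g)$ is $\cF_{\tau+H}$-measurable, so these bounds multiply along each residue class of $\tau$ modulo $H$.
H\"older's inequality across the classes gives
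\[
\E\exp\Big(\frac1H\sum_\tau\big(V_\tau(g)/2-Y_\tau(g)\big)\Big)\le1 .
\]
By Markov's inequality, with probability at least $1-1/N$, every $g\in\mathcal N$ satisfies
\[
\sum_\tau V_\tau(g)\le2\sum_tg(z_t)^2+2H\log(N|\mathcal N|).
\]
Passing from the net to $\|h\|$ and taking expectations,
\[
\E V_\tau(\|h\|)\lesssim\E\,\Err+\alpha^2+\frac HN\Big((L/\alpha)^{\bar d}+\log N\Big).
\]
If $r_{N/H}\le1$, take $\alpha^2=r_{N/H}$ and use Theorem~\ref{thm:upper}, \eqref{eq:couple} and Jensen's inequality.
Otherwise, \eqref{eq:couple} and $V_\tau\lesssim1$ suffice.
\end{proof}

\section{CONCLUSION}
We showed that the inputs of an unknown Lipschitz controller can be estimated consistently under arbitrary bounded noise exactly when the system has no invariant zero in the closed unit disc.
In that case one convex program attains the optimal worst-case exponent, adapts to the Lipschitz constant, and returns a controller that imitates the expert.
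Our characterization concerns time-invariant systems with bounded signals.
It remains open to extend it to time-varying systems, to determine the logarithmic factors, and to find a program that is practical for large $d$.

\begin{thebibliography}{99}

\bibitem{torabi} F.~Torabi, G.~Warnell, and P.~Stone, ``Behavioral cloning from observation,'' in \emph{IJCAI}, 2018.

\bibitem{curi} S.~Curi, K.~Y. Levy, and A.~Krause, ``Adaptive input estimation in linear dynamical systems with applications to learning-from-observations,'' arXiv:1806.07200, 2018.

\bibitem{gillijns} S.~Gillijns and B.~De~Moor, ``Unbiased minimum-variance input and state estimation for linear discrete-time systems,'' \emph{Automatica}, vol.~43, 2007.

\bibitem{carroll} R.~J. Carroll and P.~Hall, ``Optimal rates of convergence for deconvolving a density,'' \emph{J. Amer. Statist. Assoc.}, vol.~83, 1988.

\bibitem{yong} S.~Z. Yong, M.~Zhu, and E.~Frazzoli, ``A unified filter for simultaneous input and state estimation of linear discrete-time stochastic systems,'' \emph{Automatica}, vol.~63, 2016.

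\bibitem{hautus} M.~L.~J. Hautus, ``Strong detectability and observers,'' \emph{Linear Algebra Appl.}, vol.~50, 1983.

\bibitem{breukelman} E.~Breukelman, T.~Shinohara, J.~Lee, and H.~Sandberg, ``Data-driven unknown input reconstruction for MIMO systems with convergence guarantees,'' arXiv:2604.08018, 2026.

\bibitem{devasia} S.~Devasia, D.~Chen, and B.~Paden, ``Nonlinear inversion-based output tracking,'' \emph{IEEE Trans. Automat. Control}, vol.~41, 1996.

\bibitem{marro} G.~Marro and E.~Zattoni, ``Unknown-state, unknown-input reconstruction in discrete-time nonminimum-phase systems: Geometric methods,'' \emph{Automatica}, vol.~46, 2010.

\bibitem{teixeira} A.~Teixeira, I.~Shames, H.~Sandberg, and K.~H. Johansson, ``A secure control framework for resource-limited adversaries,'' \emph{Automatica}, vol.~51, 2015.

\bibitem{forssell} U.~Forssell and L.~Ljung, ``Closed-loop identification revisited,'' \emph{Automatica}, vol.~35, 1999.

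\bibitem{swamy} G.~Swamy, S.~Choudhury, J.~A. Bagnell, and Z.~S. Wu, ``Causal imitation learning under temporally correlated noise,'' in \emph{ICML}, 2022.

\bibitem{bo} S.~Bo and A.~Ghassami, ``Causal imitation learning under measurement error and distribution shift,'' arXiv:2601.22206, 2026.

\bibitem{fan} J.~Fan and Y.~K. Truong, ``Nonparametric regression with errors in variables,'' \emph{Ann. Statist.}, vol.~21, 1993.

\bibitem{efron} B.~Efron, ``Tweedie's formula and selection bias,'' \emph{J. Amer. Statist. Assoc.}, vol.~106, 2011.

\bibitem{jiang} W.~Jiang and C.-H. Zhang, ``General maximum likelihood empirical Bayes estimation of normal means,'' \emph{Ann. Statist.}, vol.~37, 2009.

\bibitem{torres} S.~Torres, ``Tweedie calculus,'' arXiv:2604.14486, 2026.

\bibitem{vashistha} R.~Vashistha, A.~Sarkar, and A.~Farahi, ``Nonparametric deconvolution and denoising using simulation based inference,'' arXiv:2606.21907, 2026.

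\bibitem{candes} E.~Cand\`es and T.~Tao, ``The Dantzig selector: Statistical estimation when $p$ is much larger than $n$,'' \emph{Ann. Statist.}, vol.~35, 2007.

\bibitem{levin} B.~Ya. Levin, \emph{Lectures on Entire Functions}. American Mathematical Society, 1996.

\bibitem{devore} R.~A. DeVore and G.~G. Lorentz, \emph{Constructive Approximation}. Springer, 1993.

\bibitem{tsybakov} A.~B. Tsybakov, \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem{kolmogorov} A.~N. Kolmogorov and V.~M. Tikhomirov, ``$\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces,'' \emph{Uspekhi Mat. Nauk}, vol.~14, 1959.

\end{thebibliography}

\end{document}
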